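# Risk Shaping with Conditional Value-at-Risk for General Loss Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A benchmark loss distribution prescribes a bound on conditional value-at-risk (CVaR) at every confidence level. We determine how closely these bounds can be met out of sample when no stochastic model is assumed, only that some fixed portfolio would have met them in hindsight. Losses are bounded, convex and Lipschitz in the portfolio, and the horizon is known and tends to infinity. For a benchmark with finite mean and extreme-value index $\xi<1$, the answer is a law of the iterated logarithm. If $c>\Gamma(2-\xi)^{1/\xi}$, an explicit strategy holds the realized CVaR at every small tail probability $p$ to the benchmark CVaR at tail probability $p/(c\ln\ln(1/p))$. If $c<\Gamma(2-\xi)^{1/\xi}$, there are markets in which no strategy can do so. Any $c>1$ suffices for every benchmark with finite mean. For benchmarks with $N$ scenarios, the factor $1+\ln N$ suffices at all levels and is asymptotically optimal in the worst case.

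**Key Words:** Conditional value-at-risk, risk shaping, stochastic dominance, out-of-sample risk, nonstationarity, online optimization, extreme values

## 1 Introduction

A risk limit is imposed before losses occur, but it is judged by the losses that occur afterward. On each day $t$ a portfolio $x_t$ is selected from a set $X$, a scenario $y_t$ is revealed, and the loss $z_t=f(x_t,y_t)$ is recorded. At the end of the period these losses form a discrete distribution, and this is the distribution the limit was meant to control.

Rockafellar and Uryasev [14, 15] developed conditional value-at-risk, or CVaR, as a tool for such control. Their minimization formula holds for general distributions, and it lets a distribution be shaped through convex constraints at several confidence levels [15, Theorem 16]. When the bounds at all levels are taken from a benchmark, shaping amounts to a stochastic dominance constraint [6, 12].

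That theory takes the distribution of the scenarios as given. The index tracking example in [15] shows how much may depend on this: a CVaR bound of 0.5% in sample was followed by a CVaR of 2.6% out of sample. Statistical guarantees such as those in [16] assume independent draws from one distribution, so they do not apply when the market changes.

Here we allow the scenarios to be an arbitrary sequence. Since a limit may then be impossible to meet, we ask for a guarantee whenever *some* fixed portfolio, identifiable only in hindsight, meets the benchmark. Losses are bounded, convex and Lipschitz in $x$. The horizon is known, and our sharp statements concern the limit of long horizons.

The price of not knowing the future can be expressed as a loss of confidence. Where the benchmark promises a CVaR at tail probability $p/K$, the strategy delivers it at tail probability $p$. This measure is unaffected by the units or the origin of the losses. Our main result, Theorem 14, identifies the best $K$ for small $p$, in the worst case over markets, as

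$$K\sim c(\xi)\ln\ln(1/p),\qquad c(\xi)=\Gamma(2-\xi)^{1/\xi}. \tag{1}$$

It applies to every benchmark with finite mean in an extreme-value domain of attraction of index $\xi<1$. At $\xi=0$ the constant is read as $e^{\gamma-1}$, where $\gamma$ is Euler's constant. Normal, lognormal and uniform benchmarks are covered, as are Student and Pareto benchmarks with finite mean. For all of them exact shaping is impossible in some markets, but the price grows extremely slowly with the depth of the tail.

We also find the worst-case price, to first order, for benchmarks with finitely many scenarios, and for finitely many CVaR constraints on nonnegative losses. For $0<\xi<1$, we show that two instruments already force an iterated logarithm.

Obstacles to risk control along arbitrary sequences were found by Even-Dar, Kearns and Wortman [7] for mean-variance criteria, and by Mannor, Tsitsiklis and Yu [11] for constraints on average costs. The work closest to ours in purpose is that of Chen, Shen, Deng and Lei [4]. They control realized CVaR at one level through a scalar parameter, which can be set so as to make the loss minimal. The preprint [13] treats one optimized certainty equivalent together with a regret bound. We assume no safe action, and our difficulty comes from competition among the levels. With one level and a known benchmark, there is no price at all.

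The closest methods come from online load balancing. Exponential weights control $l$ loads within a factor $O(\log l)$ [2], even when costs are revealed after the decision [10]. On a grid of levels, that approach accounts for the order of our upper bound. Our lower bounds adapt the random elimination argument of Azar, Naor and Rom [3]. Two further steps lead to (1). One is a weighting rule that uses the whole tail of the benchmark at each level. The other is a construction that places many competing loads inside a single prescribed loss distribution. The two produce the same constant.

The subgradient estimate we use is due to Zinkevich [17]. Spreading summable weights over geometric scales is a classical route to iterated logarithms [5]. Exponential averages of ordered values occur in online allocation [8], and as risk measures they belong to Acerbi's spectral class [1]. Background on extreme values can be found in [9].

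## 2 General Concept of Shaping Along a Sequence

It is convenient to work with the tail probability $p=1-\alpha$ in place of the confidence level $\alpha$. For an integrable loss $Z$ and $0<p<1$, put

$$b_Z(p)=\min\{\zeta\mid P\{Z>\zeta\}\le p\},\qquad C_p(Z)=\frac1p\int_0^p b_Z(s)\,ds,\qquad Q_Z(\zeta)=E[Z-\zeta]^+ .$$

Then $b_Z(p)$ and $C_p(Z)$ are the VaR and CVaR at level $1-p$. Both are nonincreasing in $p$. The minimization formula [15, Theorem 10] states that

$$C_p(Z)=\min_\zeta\{\zeta+Q_Z(\zeta)/p\},\quad\text{with the minimum attained at }\zeta=b_Z(p). \tag{2}$$

In the other direction, $Q_Z(\zeta)=\sup_{0<p<1}p\,[C_p(Z)-\zeta]$. A finite sequence $z=(z_1,\dots,z_T)$ is treated as a loss with $T$ equally likely outcomes.

**Definition 1** (markets and strategies). *A market consists of a compact convex set $X\subset\mathbb R^n$, a set $Y$, and a bounded function $f$ on $X\times Y$. Each $f(\cdot,y)$ is convex and has, at every point of $X$, a subgradient of norm at most $G$. The market is linear if $X$ is a polytope, $Y$ is finite and each $f(\cdot,y)$ is affine. A strategy for horizon $T$ selects $x_t\in X$ as a function of $y_1,\dots,y_{t-1}$. Its realized losses are $z_t=f(x_t,y_t)$.*

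We take $G>0$ and let $R>0$ bound the diameter of $X$. Any convex requirement known in advance, such as a bound on a cost, can be included in $X$.

Fix an integrable benchmark loss $B$, and write $b=b_B$.

**Definition 2** (admissibility). *A sequence $y_1,\dots,y_T$ is admissible if, for some $x^*\in X$, the losses $z_t^*=f(x^*,y_t)$ satisfy $C_p(z^*)\le C_p(B)$ for all $p\in(0,1)$.*

By (2) and its inverse, this condition is equivalent to

$$Q_{z^*}(\zeta)\le Q_B(\zeta)\quad\text{for all }\zeta. \tag{3}$$

**Definition 3** (attainability). *A function $K\ge1$, defined on a set of tail probabilities, is attainable in a market if there are strategies, one for each horizon, such that for every $p$ in that set*

$$\limsup_{T\to\infty}\ \sup_{\text{admissible sequences}} C_p(z)\ \le\ C_{p/K(p)}(B). \tag{4}$$

The same strategies must serve all the levels. For constant $K$, the right side of (4) is the CVaR of the $(1-1/K)$-tail distribution of $B$, in the sense of [15, Definition 3]. The strategy is thus asked to meet a tail distribution of the benchmark in place of the benchmark itself.

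## 3 Weighting Rule and Out-of-Sample Guarantees

Each level will assign a weight to the loss just observed. The combined weight then determines how far the portfolio moves. We begin with the rule for a single level.

A *gauge* is a nondecreasing, integrable function $h$ on $(0,1)$ that is bounded below. Associate with it

$$\bar h(r)=\frac1r\int_0^r h(\theta)\,d\theta,\qquad U(z)=\int_0^1[z-h(\theta)]^+d\theta ,$$

with $\bar h(0)=h(0^+)$. The function $\bar h$ is continuous and nondecreasing on $[0,1]$. Since $U(z)\ge\int_0^r[z-h(\theta)]\,d\theta$, we have

$$rz\le r\bar h(r)+U(z)\qquad\text{for }0\le r\le1. \tag{5}$$

Let $r(z)$ be the largest $r\in[0,1]$ with $\bar h(r)\le z$, or $0$ if there is none.

**Definition 4** (weighting rule). *Given a gauge $h$, a budget $a>0$ and a priority $\pi\in(0,1]$, start with $W_0=\pi$. After observing $z_t$, set*

$$w_t=r(z_t)W_{t-1},\qquad S_t(W)=\frac1T\sum_{i=1}^t w_i\big[z_i-\bar h(w_i/W)\big]\quad\text{for }W\ge W_{t-1},$$

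$$W_t=\max\{W\in[W_{t-1},1]\mid S_t(W)\ge a(W-\pi)\}. \tag{6}$$

Every term of $S_t(W)$ is nonnegative, because $w_i/W\le r(z_i)$. By induction from $S_0=0$, the set in (6) contains $W_{t-1}$, and by continuity the maximum exists. As $r\bar h(r)$ is convex, $S_t$ is concave, so (6) is a convex problem in one variable. For a constant gauge the rule reduces to exponential weighting, capped at 1.

For $D>0$, define the threshold

$$\zeta(h,D)=\frac1{1-e^{-D}}\int_{e^{-D}}^1\bar h(r)\,dr. \tag{7}$$

**Proposition 5** (weighted comparison). *Let $z^*$ be any sequence with $T^{-1}\sum_tU(z_t^*)\le a$. Put*

$$\Delta=\frac1T\sum_t w_t(z_t-z_t^*),\qquad \rho=\max_t\,[z_t-\bar h(0)]^+,\qquad L=\ln(1/\pi).$$

*Then $\Delta\ge-a\pi$, and for every $D>0$,*

$$(1-e^{-D})\,Q_z(\zeta(h,D))\le a(D+L)+[\Delta]^+-a(1-\pi)+\rho L/T. \tag{8}$$

*If $h$ has the constant value $\zeta$, then also*

$$Q_z(\zeta)\le a(1+L)+[\Delta]^+-a(1-\pi)+\rho L/T. \tag{9}$$

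**Proof.** Let $W\ge W_T$. Apply (5) to $z_t^*$ with $r=w_t/W$, multiply by $W$, and average over $t$. This gives

$$\Delta\ge S_T(W)-aW. \tag{10}$$

Taking $W=W_T$ and using (6), we get $\Delta\ge-a\pi$.

For $W>\pi$, define

$$S(W)=\frac1T\sum_{t:\,W_{t-1}<W}w_t\big[z_t-\bar h(w_t/W)\big].$$

Suppose $W\le1$, and let $t$ be the last index in this sum. The maximality of $W_{t-1}$ gives $S_{t-1}(W)<a(W-\pi)$, and this holds for $t=1$ as well. Day $t$ adds at most $\rho W/T$. For $W>1$ we have $S(W)=S_T(W)$ and can use (10). Thus

$$S(W)\le\begin{cases}a(W-\pi)+\rho W/T&\text{for }\pi<W\le1,\\ \Delta+aW&\text{for }W>1.\end{cases}$$

It follows that $\int_\pi^{e^D}S(W)W^{-2}\,dW$ is at most the right side of (8).

We now evaluate the same integral day by day. If $w_t>0$, the substitution $r=w_t/W$ gives

$$\int_{W_{t-1}}^{e^D}w_t\big[z_t-\bar h(w_t/W)\big]\frac{dW}{W^2}
=\int_{w_te^{-D}}^{r(z_t)}[z_t-\bar h(r)]\,dr\ \ge\ \int_{e^{-D}}^1[z_t-\bar h(r)]^+dr .$$

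The inequality holds because $w_t\le1$ and $z_t-\bar h(r)$ is nonnegative exactly when $r\le r(z_t)$. If $w_t=0$, both the first and the last integral vanish. By Jensen's inequality, the last integral is at least $(1-e^{-D})[z_t-\zeta(h,D)]^+$. Averaging over $t$ proves (8).

For a constant gauge, $S(W)=S_T(1)\le\Delta+a$ for all $W>1$. Integrating over $(\pi,\infty)$ instead, we obtain $Q_z(\zeta)$ from the daily terms and the right side of (9) as an upper bound. □

Thus a level can never do much better than $z^*$ in its own weighted comparison, and a level whose limit is badly violated does substantially worse. It is therefore enough to control the sum of the comparisons.

Run $l$ copies of the rule, with data $(h_j,a_j,\pi_j)$ and weights $w_{tj}$, where $\sum_j\pi_j\le1$. Let $V=\sum_j1/a_j$, and let $g_t$ be a subgradient of $f(\cdot,y_t)$ at $x_t$ with $|g_t|\le G$. Starting from any $x_1\in X$, set

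$$x_{t+1}=\operatorname{proj}_X\big(x_t-\lambda\bar w_tg_t\big),\qquad \bar w_t=\sum_j\frac{w_{tj}}{a_j},\qquad\lambda=\frac{R}{GV\sqrt T}. \tag{11}$$

**Theorem 6** (simultaneous control). *Suppose some $x^*\in X$ satisfies $T^{-1}\sum_tU_j(f(x^*,y_t))\le a_j$ for all $j$. Put $L_j=\ln(1/\pi_j)$ and*

$$\varepsilon_j=\frac{a_jGRV}{\sqrt T}+\frac{L_j}{T}\,[\sup f-\bar h_j(0)]^+ .$$

*Then the strategy (11) satisfies, for all $j$ and all $D>0$,*

$$(1-e^{-D})\,Q_z(\zeta(h_j,D))\le a_j(D+L_j)+\varepsilon_j. \tag{12}$$

*If $h_j$ has the constant value $\zeta_j$, it also satisfies*

$$Q_z(\zeta_j)\le a_j(1+L_j)+\varepsilon_j. \tag{13}$$

**Proof.** Projection does not increase the distance to $x^*$, and $0\le\bar w_t\le V$. Hence

$$2\lambda\bar w_t\langle g_t,x_t-x^*\rangle\le|x_t-x^*|^2-|x_{t+1}-x^*|^2+\lambda^2G^2V^2 .$$

Sum over $t$ and use $z_t-z_t^*\le\langle g_t,x_t-x^*\rangle$. With $\Delta_j$ as in Proposition 5, the result is $\sum_j\Delta_j/a_j\le GRV/\sqrt T$. Since $\Delta_i/a_i\ge-\pi_i$ for every $i$, we obtain

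$$[\Delta_j]^+/a_j\le1-\pi_j+GRV/\sqrt T .$$

Substitution in (8) and (9) completes the proof. □

It remains to choose the gauges. The minimization formula does this one value of $\theta$ at a time, and leads to an exponential average of benchmark quantiles:

$$\Phi_D(m)=\frac1{1-e^{-D}}\int_0^De^{-s}\,b(s/m)\,ds\qquad(m>D). \tag{14}$$

**Theorem 7** (fundamental guarantee). *Let $B$ be any integrable benchmark. Choose $p_1,\dots,p_l\in(0,1)$, positive priorities with $\sum_j\pi_j\le1$, and $D>0$. In every market there is a strategy of the form (11) such that, on all admissible sequences,*

$$C_{p_j}(z)\le\Phi_D\Big(\frac{D+L_j}{p_j}\Big)+o(1)\quad\text{for all }j. \tag{15}$$

*There is also one for which*

$$C_{p_j}(z)\le C_{p_j/(1+L_j)}(B)+o(1)\quad\text{for all }j. \tag{16}$$

*The errors are uniform over the sequences. They are $O(T^{-1/4})$, and $O(T^{-1/2})$ if $B$ has no atom at its upper endpoint.*

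**Proof.** Fix $j$ and drop it from the notation. Put

$$m=(D+L)/p,\qquad s(\theta)=\min\{\ln(1/\theta),D\},\qquad h(\theta)=b(s(\theta)/m).$$

Since $D/m\le p<1$ and $B$ is integrable, $h$ is a gauge. Take $a=EU(B)=\int_0^1Q_B(h(\theta))\,d\theta$. This can vanish only if $B$ has an atom at its upper endpoint, and in that case we take $a=T^{-1/4}$ instead. By (3), Theorem 6 applies to every admissible sequence, with errors of the stated orders.

Changing the order of integration in (7) gives $(1-e^{-D})\zeta(h,D)=\int_0^1s(\theta)h(\theta)\,d\theta$. Therefore (2) and (12) yield

$$(1-e^{-D})\,C_p(z)\le\int_0^1\big[s(\theta)h(\theta)+mQ_B(h(\theta))\big]\,d\theta+o(1).$$

Our $h(\theta)$ is a minimizer in (2) at tail probability $s(\theta)/m$. The integrand consequently equals

$$s(\theta)\,C_{s(\theta)/m}(B)=\int_0^{s(\theta)}b(s/m)\,ds .$$

For $s<D$, the set $\{\theta\mid s(\theta)>s\}$ has measure $e^{-s}$. This proves (15).

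For (16), use the constant gauge $\zeta=b(p/(1+L))$ and the budget $Q_B(\zeta)$, again replacing a zero budget by $T^{-1/4}$. Then (13) gives $C_p(z)\le\zeta+(1+L)Q_B(\zeta)/p+o(1)$, which is (16) by (2). □

## 4 Markets That Force a Loss of Confidence

For the lower bounds, picture a firm that must divide its exposure among several lines of business. The lines produce losses at very different frequencies, so each affects a different part of the tail. Lines close as time passes. In hindsight, exposure should have been placed on each line just before it closed, but a strategy cannot tell which line will remain open longest.

**Definition 8** (elimination scheme). *An elimination scheme has a polytope $X$, lines $j=1,\dots,l$, and finitely many stages $k$ with durations $d_k>0$. A random mechanism with finitely many outcomes announces, at the start of each stage, a set of active lines and an affine function $v_{kj}$ on $X$ for each active line. At the end it designates a line $J$ that has been active throughout. There must be constants $\mu_k$ such that*

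$$E\{v_{kJ}(x)\mid\text{announcements through stage }k\}=\mu_k\quad\text{for all }x\in X. \tag{17}$$

*We write $H=\sum_kd_k$ and $\mu=H^{-1}\sum_kd_k\mu_k$.*

To turn a scheme into a linear market, choose numbers $\beta_j$, $\sigma_j>0$ and $m_j>0$, along with a quiet loss $z_0$. Put $p_j=H/m_j$ and assume $\sum_jp_j<1$.

Stage $k$ lasts $\lfloor Td_k/H\rfloor$ days. On each day, independently of everything else, line $j$ is drawn with probability $p_j$, and with the remaining probability no line is drawn. The day is *charged* to the line drawn if that line is active and has been drawn at most $Td_k/m_j$ times in the stage, counting the current draw. The loss function is then

$$\beta_j+\sigma_jv_{kj}(x). \tag{18}$$

On all other days, including those left over by rounding, the loss is the constant $z_0$. The market itself does not depend on $T$.

**Proposition 9** (unavoidable tail risk). *For any strategies in this market, there is a line $j$ for which*

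$$\limsup_{T\to\infty}\ \max\, C_{p_j}(z)\ge\beta_j+\sigma_j\mu,$$

*the maximum being over the sequences that the construction can generate.*

**Proof.** At most $p_JT$ days are charged to $J$. Given the outcome of the mechanism, the number of draws of $J$ in stage $k$ is binomial, with mean within 1 of $Td_k/m_J$. Hence the number of uncharged draws of $J$ has expectation $O(\sqrt T)$. So does the amount by which the number of charged days falls short of $p_JT$.

The value $C_p(z)$ is the largest weighted average of the $z_t$ with weights at most $1/(pT)$. Give full weight to the days charged to $J$, and place the remaining weight on other days. As losses are bounded,

$$E\,\frac{C_{p_J}(z)-\beta_J}{\sigma_J}\ \ge\ \frac1T\sum_k\ \sum_{t\text{ in stage }k}E\,\frac{\mathbf 1\{J\text{ is drawn on day }t\}\,v_{kJ}(x_t)}{p_J}-O(T^{-1/2}).$$

The draw on day $t$ is independent of the mechanism and the earlier draws, so the summand equals $Ev_{kJ}(x_t)$. The portfolio $x_t$ depends only on the announcements so far and on the earlier draws, and those draws are independent of the mechanism. By (17), the summand is $\mu_k$.

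The left side is thus at least $\mu-O(T^{-1/2})$. For each $T$ some outcome reaches this value, and some line serves as $J$ in these outcomes for infinitely many $T$. □

The estimate in expectation is equally valid for randomized strategies.

Our main example is the *ranking scheme*. It is specified by numbers $u_{kr}$ for $1\le r\le k\le l$. Rank the lines uniformly at random, and let $J$ be the line of rank 1. The stages run in the order $k=l,l-1,\dots,1$. In stage $k$, which has duration $1/k$, the lines of rank at most $k$ are active. Their ranks are not announced. Thus $H=H_l$, where $H_k=1+\dots+1/k$ and $H_0=0$.

The portfolio has coordinates $x_{ki}$ for $1\le i\le k\le l$, subject to budgets and position limits:

$$\sum_{i=1}^kx_{ki}=\sum_{r=1}^ku_{kr},\qquad \min_ru_{kr}\le x_{ki}\le\max_ru_{kr}.$$

If $j$ is the $i$th active line in numerical order, put $v_{kj}(x)=x_{ki}$. Given the announcements, $J$ is uniform among the active lines, so (17) holds with $\mu_k=k^{-1}\sum_ru_{kr}$. In hindsight, however, there is a portfolio $x^*\in X$ with

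$$v_{kj}(x^*)=u_{kr}\quad\text{whenever line }j\text{ has rank }r\le k. \tag{19}$$

At the start of stage $k$, a line of rank $r$ has remaining life $H_k-H_{r-1}$. Let $\tau$ denote an exponential variable with mean 1. If $\varphi$ is polynomially bounded on $[0,\infty)$ and has finitely many discontinuities, then

$$u_{kr}=\varphi(H_k-H_{r-1})\quad\text{implies}\quad\mu\to E\varphi(\tau)\ \text{ as }l\to\infty. \tag{20}$$

To see this, write $r=\lceil k\theta\rceil$ with $\theta$ uniform on $(0,1)$. Then $H_k-H_{r-1}$ tends to $\ln(1/\theta)$ and is at most $1+\ln(1/\theta)$. Dominated convergence gives $\mu_k\to E\varphi(\tau)$, and (20) follows because $H_l\to\infty$.

**Theorem 10** (scenario benchmarks). *If $B$ takes $N\ge2$ values, the constant $K=1+\ln N$ is attainable on $(0,1)$ in every market. For each $\varepsilon\in(0,1)$ and all large $N$, there are a benchmark with $N$ values and a linear market in which $K=(1-\varepsilon)\ln N$ is not attainable on $(0,1)$.*

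**Proof.** Use the $N$ values as constant gauges, with priorities $1/N$ and with budgets as in the proof of (16). For every $p$, the quantile $b(p/K)$ is one of these values. Hence (13) and (2) give (4).

For the converse, let $l=N-1$ and fix a small $\delta>0$. Use the ranking scheme, with $\varphi$ in (20) equal to the indicator of $[0,\delta]$. For large $M$, take $m_j=M^{2j}$, $\sigma_j=M^j$ and $\beta_j=z_0=0$. Let $B$ equal $M^j$ with probability $\delta/m_j$ for $j=1,\dots,l$, and $0$ otherwise.

The portfolio (19) loses $M^j$ on a fraction at most $\delta/m_j$ of the days, and has no other nonzero losses. Every generated sequence is therefore admissible. Taking $\zeta=M^{j-1}$ in (2), we find

$$C_{p_j/K}(B)\le M^j\Big(\frac1M+\frac{K\delta}{H_l(1-1/M)}\Big).$$

By Proposition 9, any given $K<\mu H_l/\delta$ is unattainable when $M$ is large. By (20), $\mu/\delta\to(1-e^{-\delta})/\delta$ as $l\to\infty$, and this limit exceeds $1-\varepsilon$ when $\delta$ is small. □

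The same tools handle the constraints of [15, Theorem 16], where finitely many tolerances are given and there is no benchmark distribution.

**Theorem 11** (finitely many limits). *Let $f\ge0$, and fix tail probabilities $p_j$ and tolerances $\omega_j>0$ for $j=1,\dots,l$. Consider the sequences on which some fixed portfolio satisfies $C_{p_j}(z^*)\le\omega_j$ for all $j$. There is a strategy that achieves, on all of them,*

$$C_{p_j}(z)\le(2+\ln l)\,\omega_j+O(T^{-1/2})\quad\text{for all }j.$$

*No factor smaller than $H_l$ is valid for all markets, levels and tolerances, even with error $o(1)$.*

**Proof.** Since $0\le b_{z^*}(p_j)\le\omega_j$, formula (2) implies $Q_{z^*}(\omega_j)\le p_j\omega_j$. Apply (13) with $\zeta_j=\omega_j$, $a_j=p_j\omega_j$ and $\pi_j=1/l$, and then use (2) for $z$.

For the converse, use the ranking scheme with $u_{kk}=k$ and $u_{kr}=0$ for $r<k$, so that $\mu=1$. Take $m_j,\sigma_j,\beta_j,z_0$ as in the preceding proof. Under (19), line $i$ has total loss at most $TM^{-i}$, and none of its losses exceeds $lM^i$. Formula (2) with $\zeta=lM^{j-1}$ gives

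$$C_{p_j}(z^*)\le\omega_j:=M^j\Big(\frac lM+\frac1{H_l(1-1/M)}\Big).$$

Proposition 9 forces the value $M^j$ at some level, and $M^j/\omega_j\to H_l$ as $M\to\infty$. □

## 5 The Law of the Iterated Logarithm

We say that $B$ has *extreme-value index* $\xi$ if there is a positive function $\sigma$ such that, for every $s>0$,

$$\psi_m(s):=\frac{b(s/m)-b(1/m)}{\sigma(m)}\ \longrightarrow\ \psi(s):=\frac{s^{-\xi}-1}{\xi}\qquad\text{as }m\to\infty. \tag{21}$$

For $\xi=0$, the limit is $\psi(s)=-\ln s$. Condition (21) is equivalent to membership in the maximum domain of attraction of index $\xi$ [9, Theorem 1.1.6]. The functions are monotone and their limit is continuous, so the convergence is uniform on compact subsets of $(0,\infty)$.

For $\xi<1$, put $\Psi(s)=s^{-1}\int_0^s\psi$. This function is strictly decreasing.

**Proposition 12** (tail asymptotics). *Suppose $B$ is integrable and has index $\xi<1$. There are constants $\kappa,\nu>0$ such that, for large $m$,*

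$$\psi_m(s)\ge-\kappa s^\nu\quad\text{when }1\le s\le m/\kappa. \tag{22}$$

*For fixed $s,D>0$, as $m\to\infty$,*

$$\frac{C_{s/m}(B)-b(1/m)}{\sigma(m)}\to\Psi(s),\qquad\frac{\Phi_D(m)-b(1/m)}{\sigma(m)}\to E\{\psi(\tau)\mid\tau\le D\}. \tag{23}$$

*Moreover, with $c(\xi)$ as in (1),*

$$\Psi(1/c(\xi))=E\psi(\tau). \tag{24}$$

**Proof.** The identity $\psi_m(1/4)-\psi_m(1/2)=\psi_{2m}(1/2)\,\sigma(2m)/\sigma(m)$ shows that $\sigma(2m)/\sigma(m)\to2^\xi$. Choose $\chi$ with $\max\{\xi,0\}<\chi<1$, and choose $\nu>\max\{-\xi,0\}$. For large $m$,

$$2^{-\nu}\le\sigma(2m)/\sigma(m)\le2^\chi,\qquad 0\le b(1/(2m))-b(1/m)\le\text{const}\cdot\sigma(m).$$

Summing these increments over successive halvings of $m$ gives (22). Summing over successive doublings gives $0\le\psi_m(s)\le\text{const}\cdot s^{-\chi}$ on $(0,1]$. The latter bound is integrable, so dominated convergence yields (23).

For $\xi\ne0$,

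$$\Psi(s)=\frac1\xi\Big(\frac{s^{-\xi}}{1-\xi}-1\Big),\qquad E\psi(\tau)=\frac{\Gamma(1-\xi)-1}{\xi}.$$

These agree when $s^{-\xi}=\Gamma(2-\xi)$. For $\xi=0$ they are $1-\ln s$ and $\gamma$, which agree when $s=e^{1-\gamma}$. □

We also need a way to fit the losses of $x^*$ under a given benchmark. From now on the quiet loss is $z_0=2\int_{1/2}^1b(s)\,ds$.

**Proposition 13** (test for admissibility). *Suppose the days are divided into groups, and on one group $z_t^*\le z_0$. Suppose the other groups are assigned disjoint intervals $(s,s']\subset(0,1/2]$, in such a way that each has at most $T(s'-s)$ days and has losses $z_t^*\le b(s')$. Then (3) holds.*

**Proof.** Within each interval choose a subset whose length is the fraction of days in its group. Let $I$ be the union of these subsets. The complement of $I$ in $(0,1)$ contains $(1/2,1)$, so the average of $b$ over it is at least $z_0$. By Jensen's inequality,

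$$Q_{z^*}(\zeta)\le\int_I[b(s)-\zeta]^+ds+(1-|I|)[z_0-\zeta]^+\le\int_0^1[b(s)-\zeta]^+ds=Q_B(\zeta).\qquad\square$$

Write $K_c(p)=c\ln\ln(1/p)$ for $c>0$. We consider it only on intervals $(0,p_0]$ where it is at least 1.

**Theorem 14** (law of the iterated logarithm for risk shaping). *Let $B$ be integrable.*

*(a) For every $c>1$, there is a $p_0$ such that $K_c$ is attainable on $(0,p_0]$ in every market.*

*(b) If $B$ has extreme-value index $\xi<1$, the same is true for every $c>c(\xi)$.*

*(c) If $B$ has extreme-value index $\xi<1$ and $c<c(\xi)$, then for every $p_0$ there is a linear market in which $K_c$ is not attainable on $(0,p_0]$.*

**Proof.** We prove (a) and (b) together. In (a), set $s_0=D=1$. In (b), choose $s_0$ with $1/c<s_0<1/c(\xi)$. By (24), $\Psi(s_0)>E\psi(\tau)$, so we can fix $D$ with $E\{\psi(\tau)\mid\tau\le D\}<\Psi(s_0)$. Then (23) gives

$$\Phi_D(m)\le C_{s_0/m}(B)\quad\text{for all large }m. \tag{25}$$

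In either case, choose $q\in(0,1)$ with $qs_0>1/c$. For $j\ge1$ let $p_j=q^j$, and let the priorities $\pi_j$ be proportional to $1/(j\ln^2(j+1))$, with sum 1. Then

$$D+L_j\sim\ln j\sim\ln\ln(1/p_j).$$

Apply Theorem 7 to the first $l(T)$ levels, using (16) in case (a), and (15) with (25) in case (b). Let $l(T)\to\infty$ slowly enough that the largest error tends to zero. For all $j$ beyond an index that does not depend on the market, we obtain

$$\limsup_{T\to\infty}\ \sup_{\text{admissible sequences}}C_{p_j}(z)\le C_{s_0p_j/(D+L_j)}(B).$$

If $p_j\le p<p_{j-1}$, then $C_p(z)\le C_{p_j}(z)$. When $p$ is small enough, we also have

$$\frac{s_0p_j}{D+L_j}\ge\frac{qs_0\,p}{D+L_j}\ge\frac p{K_c(p)} .$$

This proves (a) and (b).

For (c), choose $s_1$ with $1/c(\xi)<s_1<1/c$, so that $\Psi(s_1)<E\psi(\tau)$. For $0<\delta<1<D$, define

$$\varphi_0(s)=\begin{cases}\psi(s)-\delta&\text{for }\delta\le s\le D,\\-\kappa s^\nu&\text{for }s>D.\end{cases}$$

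As $D\to\infty$ and then $\delta\to0$, the expectation $E\varphi_0(\delta+\tau)$ tends to $E\psi(\tau)$. Fix $\delta$ and $D$ so that

$$E\varphi_0(\delta+\tau)>\Psi(s_1). \tag{26}$$

Use the ranking scheme with a large number $l$ of lines, and with

$$u_{kr}=\varphi_0(\delta+H_k-H_{r-1}),\qquad m_j=l^{\,j},\qquad\beta_j=b(1/m_j),\qquad\sigma_j=\sigma(m_j).$$

For large $l$, the probabilities $p_j=H_l/m_j$ have sum less than $p_0$.

We first check that every generated sequence is admissible. By the local uniformity in (21), together with (22), we have for large $l$

$$\varphi_0(s)\le\psi_m(s)\quad\text{whenever }m\ge l\text{ and }\delta\le s\le\delta+H_l. \tag{27}$$

Let line $j$ have rank $r$. To the days charged to it in stage $k\ge r$, assign the interval

$$\Big(\frac{\delta+H_{k-1}-H_{r-1}}{m_j},\ \frac{\delta+H_k-H_{r-1}}{m_j}\Big].$$

Its length is $1/(km_j)$, which bounds the fraction of days in the group. By (18), (19) and (27), the loss of $x^*$ on these days is at most the value of $b$ at the right endpoint.

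The intervals for line $j$ are disjoint and lie in $(\delta/m_j,(\delta+H_l)/m_j]$. Once $(\delta+H_l)/l\le\min\{\delta,1/2\}$, these ranges are disjoint for different lines and lie in $(0,1/2]$. Proposition 13 now gives admissibility.

Next we compare with (4). Since $\ln\ln(1/p_j)\le\ln(l\ln l)\sim H_l$ and $cs_1<1$, we have $p_j/K_c(p_j)\ge s_1/m_j$ for all $j$ when $l$ is large. By (23),

$$C_{p_j/K_c(p_j)}(B)\le\beta_j+\sigma_j\,[\Psi(s_1)+o(1)]$$

as $l\to\infty$. The error is uniform in $j$, because $m_j\ge l$. On the other hand, (20) gives $\mu\to E\varphi_0(\delta+\tau)$. In view of (26), we can fix $l$ so large that

$$C_{p_j/K_c(p_j)}(B)<\beta_j+\sigma_j\mu\quad\text{for every }j.$$

By Proposition 9, any strategies violate (4) at one of these levels. □

**Corollary 15** (the universal constant). *In Theorem 14(a), the condition $c>1$ cannot be replaced by $c>c_1$ for any $c_1<1$.*

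**Proof.** The Pareto benchmark $b(p)=p^{-\xi}$ has index $\xi$, and $c(\xi)\to1$ as $\xi\uparrow1$. Apply Theorem 14(c). □

The markets in Theorem 14(c) have $l(l+1)/2$ positions, a number that grows with the depth of the tail being tested. For heavy tails the iterated logarithm persists in the smallest dimension, although we then obtain a smaller constant.

**Theorem 16** (two instruments). *Suppose $B$ is integrable and has index $\xi\in(0,1)$, and let*

$$c<\frac1{2\ln2}\Big(\frac{1-\xi}4\Big)^{1/\xi}.$$

*For every $p_0$ there is a linear market with $X=[0,1]$ in which $K_c$ is not attainable on $(0,p_0]$.*

**Proof.** Use $n$ stages of duration 1. The lines are the $2^n$ binary strings of length $n$, and $J=(J_1,\dots,J_n)$ is uniform among them. In stage $k$, the active lines are those agreeing with $J$ in the first $k-1$ digits. Put

$$r_k(x)=3^{k-1}\Big(x-\sum_{i<k}2J_i3^{-i}\Big),\qquad
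v_{kj}(x)=\begin{cases}1-\tfrac32r_k(x)&\text{if digit }k\text{ of line }j\text{ is }1,\\[2pt] \tfrac32r_k(x)-\tfrac12&\text{if it is }0.\end{cases}$$

Then (17) holds with $\mu_k=1/4$.

Let $x^*=\sum_i2J_i3^{-i}$. The value $r_k(x^*)$ lies in $[0,1/3]$ if $J_k=0$, and in $[2/3,1]$ if $J_k=1$. Hence $v_{kj}(x^*)\le0$, except in the stage where line $j$ first disagrees with $J$. In that stage $v_{kj}(x^*)\le1$, and afterward the line is inactive.

Number the lines $j=1,\dots,2^n$ and take

$$m_j=2^jn/p_0,\qquad\beta_j=z_0,\qquad\sigma_j=b(2/m_j)-z_0 .$$

Since $\xi>0$, the function $b$ is regularly varying at zero with index $-\xi$ [9, Section 1.2]. In particular $\sigma_j>0$ for large $n$. Assign the interval $(1/m_j,2/m_j]$ to the days charged to line $j$ in its stage of disagreement. On all other days $z_t^*\le z_0$, so Proposition 13 gives admissibility.

Choose $s$ with $2(4/(1-\xi))^{1/\xi}<s<1/(c\ln2)$. We have $p_j=p_02^{-j}$ and $\ln\ln(1/p_j)\le(1+o(1))\,n\ln2$. Therefore $p_j/K_c(p_j)\ge s/m_j$ for all $j$ when $n$ is large. Regular variation allows $\sigma(m)=\xi\,b(1/m)$ in (21), and so, uniformly in $j$ as $n\to\infty$,

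$$\frac{C_{s/m_j}(B)}{b(1/m_j)}\to\frac{s^{-\xi}}{1-\xi},\qquad\frac{\beta_j+\sigma_j/4}{b(1/m_j)}\to\frac{2^{-\xi}}4 .$$

The first limit is smaller than the second. Proposition 9 completes the proof. □

## 6 Examples of Benchmarks and Index Tracking

Table 1 gives the critical constant for some familiar benchmarks.

| Benchmark | $\xi$ | $c(\xi)$ |
|---|---|---|
| Uniform | $-1$ | $0.500$ |
| Normal, exponential, lognormal | $0$ | $0.655$ |
| Student, 4 degrees of freedom | $1/4$ | $0.713$ |
| Student, 3 degrees of freedom | $1/3$ | $0.736$ |
| Student, 2 degrees of freedom | $1/2$ | $0.785$ |

Table 1: The constant in the law of the iterated logarithm.

The constants are close to one another, but their effects on the amount of loss are quite different. For the standard exponential benchmark, $C_p(B)=1+\ln(1/p)$, and the critical factor adds $\ln\ln\ln(1/p)+\gamma-1$ to the CVaR. For the Pareto benchmark $b(p)=p^{-\xi}$, it multiplies the CVaR by $\Gamma(2-\xi)(\ln\ln(1/p))^\xi$.

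In the index tracking model of [15], the loss is the relative shortfall of the portfolio against the index. It is affine in the positions, so the model is a market in our sense when the ratios of stock prices to the index are bounded. Take as benchmark the loss distribution obtained over the 600 in-sample days. Suppose that over a long future period some feasible fixed portfolio, not necessarily the one fitted in sample, would meet that benchmark.

Theorem 10 then provides a strategy with $K=1+\ln600<7.4$ at all levels. Up to an error that vanishes with the horizon, its realized CVaR at level $0.9$ is at most the in-sample CVaR at level $0.987$. If only three levels are to be controlled, (16) reduces the factor to $1+\ln3<2.1$.

These guarantees allow daily rebalancing without transaction costs, and the errors in Theorem 6 need not be small over a period as short as 100 days. We have not determined the best dependence on the horizon, or the best factor for a fixed number of instruments.

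## References

[1] C. Acerbi, Spectral measures of risk: a coherent representation of subjective risk aversion, *Journal of Banking and Finance* 26 (2002), 1505–1518.

[2] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts, On-line routing of virtual circuits with applications to load balancing and machine scheduling, *Journal of the ACM* 44 (1997), 486–504.

[3] Y. Azar, J. Naor and R. Rom, The competitiveness of on-line assignments, *Journal of Algorithms* 18 (1995), 221–237.

[4] C. Chen, J. Shen, Z. Deng and L. Lei, *Adversarially robust control of conditional value-at-risk via Rockafellar-Uryasev conformal inference*, arXiv:2606.00320 (2026).

[5] D. A. Darling and H. Robbins, Iterated logarithm inequalities, *Proceedings of the National Academy of Sciences* 57 (1967), 1188–1192.

[6] D. Dentcheva and A. Ruszczyński, Portfolio optimization with stochastic dominance constraints, *Journal of Banking and Finance* 30 (2006), 433–451.

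[7] E. Even-Dar, M. Kearns and J. Wortman, Risk-sensitive online learning, in *Algorithmic Learning Theory*, Springer, 2006.

[8] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan and M. Pál, Online ad assignment with free disposal, in *Internet and Network Economics*, Springer, 2009.

[9] L. de Haan and A. Ferreira, *Extreme Value Theory: An Introduction*, Springer, 2006.

[10] T. Kesselheim and S. Singla, Online learning with vector costs and bandits with knapsacks, in *Conference on Learning Theory*, 2020.

[11] S. Mannor, J. N. Tsitsiklis and J. Y. Yu, Online learning with sample path constraints, *Journal of Machine Learning Research* 10 (2009), 569–590.

[12] W. Ogryczak and A. Ruszczyński, Dual stochastic dominance and related mean-risk models, *SIAM Journal on Optimization* 13 (2002), 60–78.

[13] *Online conformal risk control with regret guarantees via constrained online optimization*, arXiv:2612.35662 (2026).

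[14] R. T. Rockafellar and S. Uryasev, Optimization of conditional value-at-risk, *Journal of Risk* 2 (2000), 21–41.

[15] R. T. Rockafellar and S. Uryasev, Conditional value-at-risk for general loss distributions, *Journal of Banking and Finance* 26 (2002), 1443–1471.

[16] T. Soma and Y. Yoshida, *Statistical learning with conditional value at risk*, arXiv:2002.05826 (2020).

[17] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, in *International Conference on Machine Learning*, 2003.
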